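\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\K}{\mathcal K}
\newcommand{\F}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\J}{\mathcal J}

\title{\bf A Finite-Horizon Folk Theorem for a Class of Linear-Quadratic Partially Observed Large-Population Games with Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We study the exact Nash equilibria of the followers in a linear-quadratic partially observed mean field Stackelberg game, when each follower responds to the private noisy signal that he actually receives. The model is scalar, with constant coefficients, no expectation terms or cross weights, and independent state and observation noises for the followers. We assume that each signal is driven by a single mode, that the signals are correlated, and that the state average enters both the signals and the running costs. For every number $N\ge2$ of followers and every finite horizon, we prove that every affine feedback profile is a mean-square limit of strict pure-strategy Nash equilibria with finite costs. No common noise, communication channel or commitment is used. Consequently, every $H^1$ path from the initial state is a large-population limit of equilibrium state averages, even when the mean field game has a unique solution. Square integrability is the borderline: if the mean field solution is unique, a uniform bound on any higher moment of the controls forces the expected state average to converge to it.

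\section{Introduction}

Mean field game (MFG) theory, initiated by Huang et al.\ \cite{HMC} and Lasry and Lions \cite{LL}, replaces a large game by a limiting problem in which no individual affects the population. Partial observation was treated by \c Sen and Caines \cite{SC}, among others. Si, Zheng and Shi \cite{SZS} formulated a linear-quadratic (LQ) Stackelberg version in which the private observation of every follower contains the state average. Their Problem 2.1 asks the leader to optimize against an exact Nash equilibrium of the followers under these observations. They then obtain an approximate equilibrium among controls adapted to auxiliary observations, in which the state average is replaced by its limit. Under that replacement the followers no longer see one another. We ask what it leaves out: \emph{which outcomes are exact Nash equilibria under the actual observations?}

Earlier work suggests that there should be few. Ba\c sar \cite{Basar} showed that noise can remove the informational nonuniqueness of Nash equilibria in LQ games. Fudenberg et al.\ \cite{FLP} and Pai et al.\ \cite{PRU} showed, for bounded payoffs, that noisy monitoring makes small players strategically negligible. Lacker \cite{Lacker} proved that on a finite horizon, with compact control sets and nondegenerate noise, limits of closed-loop equilibria are weak mean field equilibria. For finitely many players with private Brownian signals, Babichenko \cite{Bab} recently characterized linear equilibria by a deterministic fixed point.

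Folk theorems, which assert that a large set of outcomes can be sustained, have relied on features that are absent here. Buckdahn et al.\ \cite{BCR} let players react to each other's controls. Cardaliaguet and Rainer \cite{CR} use exactly observed states and an ergodic cost. Both papers concern limits of approximate equilibria. Sugaya's theorem \cite{Sugaya} allows private monitoring, but needs an infinite horizon and patient players.

We consider the scalar subclass of the model of \cite{SZS} specified in Section 2. Under Assumption \ref{A}, our results are the following.
\begin{itemize}
\item Every affine feedback profile is a mean-square limit of exact, strict, pure-strategy Nash equilibria with finite costs (Theorem \ref{main}). This holds for every $N\ge2$, however short the horizon, large the observation noise or weak the coupling.
\item Every $H^1$ path from the initial state is a limit of equilibrium state averages, with costs bounded in $N$. Under the best equilibrium selection, the leader asymptotically does as well as if she chose the state average herself. Under the worst selection, her cost is unbounded as soon as the average enters her running cost directly (Corollary \ref{cor}).
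\item If the mean field solution is unique and the equilibrium controls have uniformly bounded moments of some order $p>2$, the expected state average converges to that solution at rate $N^{-1/2}$ (Theorem \ref{moment}). The exponent $2$ in the usual admissibility condition is therefore the exact point of failure.
\end{itemize}
These results do not contradict the approximate equilibrium theorem of \cite{SZS}, which concerns a different class of controls.

Several ideas in the proof come from economics. That rare, severe punishments give incentives at small expected cost is due to Mirrlees \cite{Mirrlees}. Holmstr\"om and Milgrom \cite{HM} pointed out that an agent who watches the noise can undermine such schemes. Checking reports against correlated signals goes back to Cr\'emer and McLean \cite{CM}; see also \cite{KM,Rahman}. Monitors who monitor one another appear in Hurwicz \cite{Hurwicz}, and cooperation supported by ever smaller remaining stages appears in \cite{BD,KK}. Our contribution is to close such a hierarchy exactly, using only the controls and signals of the LQ game. Partial observation is what makes this work: it allows tests whose noise the tested follower cannot predict in time.

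Section 2 sets up the game. The strategies are constructed in Section 3 and shown to be equilibria in Section 4. Section 5 gives the applications and Section 6 concludes. The lemmas are proved in the Appendix.

\section{Problem formulation}

Fix $T>0$ and $N\ge2$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,T)$, and extend functions on subintervals by zero. Let $W_i,\overline W_i$, $0\le i\le N$, be independent Brownian motions. Let $\varsigma=(\varsigma_1,\dots,\varsigma_N)$ be further independent uniform variables, available for private randomization. The augmented filtration $(\F_t)$ generated by $\varsigma$ and the followers' noises $W_i,\overline W_i$, $i\ge1$, is right-continuous. Let $\mathcal G\subset L^2(\Omega)$ be the Gaussian space of the followers' noises, and $P_\HH$ the orthogonal projection on a closed subspace $\HH$. A superscript $(N)$ denotes the average over $1\le i\le N$.

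The states of the leader and of follower $i$, and the observation of follower $i$, satisfy
\begin{equation}\label{state}
\left\{\begin{aligned}
dx_0&=(A_0x_0+B_0u_0+C_0x^{(N)}+b_0)\,dt+\sigma_0\,dW_0+\bar\sigma_0\,d\overline W_0,\\
dx_i&=(Ax_i+Bu_i+Cx^{(N)}+b)\,dt+\sigma\,dW_i,\\
dY_i&=(Hx_i+Ix^{(N)}+h)\,dt+f\,d\overline W_i,\qquad Y_i(0)=0.
\end{aligned}\right.
\end{equation}
The initial states are deterministic and the same for all followers. With $\rho_i=x_i-\Gamma_2x^{(N)}-\Gamma_3x_0-\eta_2$, the costs are
\begin{align*}
\J_i&=\tfrac12\E\big[Q\|\rho_i\|^2+R\|u_i\|^2+G\big(x_i(T)-\Gamma_4x^{(N)}(T)-\Gamma_5x_0(T)-\eta_4\big)^2\big],\\
\J_0&=\tfrac12\E\big[Q_0\|x_0-\Gamma_0x^{(N)}-\eta_0\|^2+R_0\|u_0\|^2+G_0\big(x_0(T)-\Gamma_1x^{(N)}(T)-\eta_1\big)^2\big].
\end{align*}
All coefficients are real constants. This is the scalar model of \cite{SZS} without expectation terms and cross weights, and with $\bar\sigma=0$.

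\begin{assumption}\label{A}
(i) $Q,R,R_0>0$ and $Q_0,G,G_0\ge0$.\quad (ii) $B,\sigma,f,\Gamma_2\neq0$.

(iii) $CH=0$ and $I(I+2H)\ne0$.
\end{assumption}

The leader announces a square-integrable control $u_0$ adapted to $(W_0,\overline W_0)$. This includes her decentralized controls in \cite{SZS}. The fluctuation of $x_0$ caused by her noise is centered, independent of $\F_T$, and unaffected by the followers. It adds a constant to each $\J_i$, $i\ge1$. In the followers' game we may therefore take $u_0$ deterministic and $\sigma_0=\bar\sigma_0=0$.

Put
\[
\alpha=A+C,\qquad \gamma=\frac{BI}{Nf},\qquad (\K w)(t)=\gamma\int_0^te^{\alpha(t-s)}w(s)\,ds .
\]
Since $CH=0$, the process $Hx_i+Ix^{(N)}$ solves a scalar linear equation with rate $\alpha$. Let $\bar Y$ be the mean of $Y_i$ when all followers use the zero control. Removing the direct effect of his own control, follower $i$ obtains
\[
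y_i(t)=\frac1f\Big[Y_i(t)-\bar Y(t)-B\Big(H+\frac IN\Big)\int_0^t\!\!\int_0^re^{\alpha(r-s)}u_i(s)\,ds\,dr\Big].
\]
For piecewise $C^1$ functions $\phi$, the integral $y_i(\phi)=\int\phi\,dy_i$ is defined pathwise by parts. From \eqref{state},
\begin{equation}\label{obs}
y_i(\phi)=\xi_i(\phi)+\sum_{j\ne i}\langle\K^*\phi,u_j\rangle,\qquad
\xi_i(\phi)=\int\phi\,d\overline W_i+\frac{\sigma}{f\gamma}\int\K^*\phi\;d(HW_i+IW^{(N)}).
\end{equation}
Here and below, sums over players run over followers. For $\phi,\theta\in L^2(0,T)$,
\begin{equation}\label{cov}
\E[\xi_i(\phi)\xi_j(\theta)]=\varrho\langle\K^*\phi,\K^*\theta\rangle+\mathbf 1_{i=j}\big(\langle\phi,\theta\rangle+\varrho'\langle\K^*\phi,\K^*\theta\rangle\big),
\end{equation}
where $\varrho=\sigma^2I(I+2H)/(Nf^2\gamma^2)\ne0$ and $\varrho'=\sigma^2H^2/(f^2\gamma^2)\ge0$.

A \emph{strategy} of follower $i$ is a progressively measurable map that produces $u_i$ from $(y_i,\varsigma_i)$. It is \emph{pure} if it ignores $\varsigma_i$. This is the finite-population form of the state decomposition in \cite{SZS}. It covers every feedback of $Y_i$ whose own loop is pathwise uniquely solvable. When one follower deviates, the maps of the others are held fixed, as in \cite{Bab}, so that their controls remain adapted to their observations.

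\begin{definition}
A profile of strategies is \emph{well posed} if the closed-loop system has a unique $(\F_t)$-adapted solution with $\|u_i\|<\infty$ a.s.\ for all $i$. It is a \emph{Nash equilibrium} if it is well posed, all costs are finite, and no unilateral deviation to a well-posed profile lowers the deviator's cost. It is \emph{strict} if every such deviation that changes the deviator's control process raises his cost.
\end{definition}

\begin{problem}
Given $u_0$, determine which control profiles can be approximated by Nash equilibria of the followers, and whether these equilibria must approach the mean field solution.
\end{problem}

An \emph{affine profile} is the solution of
\[
u_i(t)=g_i(t)+\int_0^tk_i(t,s)\,dy_i(s),\qquad 1\le i\le N,
\]
with deterministic square-integrable $g_i$ and $k_i$. By \eqref{obs} this is a linear Volterra system, so it has a unique solution in $L^2(\Omega\times[0,T])$. Deterministic controls and Kalman filter feedbacks are examples.

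\section{Construction of the equilibrium strategies}

The followers play an approximation of the given affine profile until shortly before $T$. The remaining time is divided into infinitely many rounds. In each of them, one follower tests an earlier obligation of the others. If the test statistic is extremely large, he takes an action that is costly to everyone. He also encodes the statistic in a very small movement of his control, so that his own conduct can be tested later.

\subsection{Rounds, reports and the target profile}

We use rational times $0=T_0<T_1<\cdots\uparrow T$. \emph{Round} $m$ is the interval $(T_{m-1},T_m)$, and it contains a finite set $\mathcal L_m$ of \emph{moves}. Move $l$ has an owner $i(l)$ and a \emph{pulse} $e_l$. The pulse is a nonzero step function with rational jump points and compact support in the round. Put $t_l=\min\operatorname{supp}e_l$. The prescribed controls are
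\begin{equation}\label{form}
u_i=\sum_{l:\,i(l)=i}c_le_l .
\end{equation}
We call any controls \emph{in form} if they satisfy \eqref{form} with some random coefficients. In that case $c_l$ denotes the coefficient actually used.

A \emph{report} in round $m$ is a move whose prescribed coefficient is
\begin{equation}\label{report}
p_l=y_{i(l)}(\theta_l)+L_l .
\end{equation}
Here the \emph{weight} $\theta_l$ is piecewise $C^1$ and vanishes after $T_{m-1}$, and $L_l$ is an affine function of the owner's coefficients in earlier rounds. We write $\xi^l=\xi_{i(l)}(\theta_l)$. The construction maintains two properties:
\begin{itemize}
\item[(P1)] The point $t_l$ is not a jump point of any other pulse.
\item[(P2)] Each weight jumps at a point of $(0,T)$ where all previously chosen weights are continuous.
\end{itemize}
Thus no nontrivial finite combination of pulses, or of weights, is continuous.

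\begin{lemma}\label{target}
Every affine profile is a limit in $L^2(\Omega\times[0,T])$ of profiles that consist of finitely many rounds $1,\dots,m_0$ of reports satisfying (P1) and (P2), followed by the zero control.
\end{lemma}

Fix such a profile, with $m_0\ge2$, and call it the \emph{target}. A bar marks states and costs under the target. Fix also $\varepsilon>0$.

For a pulse $e$ played by follower $i$, let $\rho_j^e$ be the deterministic change that it causes in $\rho_j$, and set
\[
q_j(e)=\tfrac12Q\|\rho^e_j\|^2+\tfrac12R\|e\|^2\mathbf 1_{j=i}.
\]
Let $[s,s']$ be the convex hull of its support. The pulse is \emph{neutral} if it changes none of $x_0,\dots,x_N$ outside $[s,s']$, and $\E[\langle\rho_j^e,\bar\rho_j\rangle\,|\,\F_s]=0$ for all $j$. Nonzero multiples of neutral pulses are neutral.

\begin{lemma}\label{neutral}
Every follower has a neutral pulse $e$ in every open subinterval of $(T_{m_0},T)$. It satisfies $q_j(e)>0$ for all $j$.
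\end{lemma}

Each round $m>m_0$ belongs to a single follower, its \emph{inspector}. Its pulses are neutral and lie in disjoint intervals. The first move is the \emph{sanction}, and the others are reports. We write $\tau_m$ for the starting time of the sanction and $a_m$ for its coefficient. The prescribed value is
\begin{equation}\label{sanction}
a_m=1+\max_l p_l^+ ,
\end{equation}
where $l$ runs over the reports of round $m$.

Suppose that the controls are in form, are a.s.\ square integrable, and agree with the target up to $T_{m_0}$. Suppose also that each later $c_l$ belongs to $L^2(\F_{t_l})$. By neutrality, the cross terms in the cost vanish and the terminal state is that of the target. Hence
\begin{equation}\label{cost}
\J_j=\bar\J_j+\sum_{m>m_0}\ \sum_{l\in\mathcal L_m}q_j(e_l)\,\E c_l^2 .
\end{equation}

\subsection{Rules and tests}

Round $r$ gives rise to finitely many \emph{rules}.
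\begin{itemize}
\item[(R1)] For each $i$: on round $r$, the function $\sum_{j\ne i}u_j$ is a combination of pulses not owned by $i$.
\item[(R2)] For each report $l$ of round $r$: $c_l=p_l$.
\item[(R3)] If $r>m_0$: $a_r\ge1$, and $a_r\ge1+c_l$ for each report $l$ of round $r$. Each inequality is a separate rule.
\end{itemize}
Rule (R1) is inspected by $i$. Every other rule is inspected by a fixed follower different from the owner of the moves concerned.

The rules are kept in a queue, which initially holds those of rounds $1,\dots,m_0$. Round $m>m_0$ inspects the first rule. That rule is then moved to the back, and the rules of round $m$ are appended. Thus every rule is inspected infinitely often.

A \emph{test} by inspector $i$ in round $m$ is a triple $(\phi,L,\zeta)$. The function $\phi$ is piecewise $C^1$ and vanishes after $T_{m-1}$, $L$ is affine in the earlier coefficients of $i$, and $\zeta\in\mathcal G$ is $\F_{T_{m-1}}$-measurable. We require
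\begin{equation}\label{size}
v:=\E\zeta^2\ge\|\phi\|^2,\qquad \|\phi\|\ge1+|L|_1,
\end{equation}
where $|L|_1$ is the sum of the absolute values of the constants defining $L$. The \emph{excess} of the test is
\[
D=y_i(\phi)+L-\zeta .
\]
Given a \emph{strength} $\lambda\ge3$, the test defines the report
\begin{equation}\label{p}
p=\nu\big(y_i(\phi)+L-\lambda v\big)=\nu(\zeta+D-\lambda v),\qquad\text{where } \nu>0,\quad \nu^2\,\E\big((\zeta-\lambda v)^+\big)^2=\lambda^{-4}.
\end{equation}
The inspector does not need to observe $\zeta$ to compute $p$.

Under given controls, we call the test \emph{hidden} if there is a closed subspace $\HH\subset\mathcal G$ such that $D$ is $\sigma(\HH,\varsigma)$-measurable and $\E(P_\HH\zeta)^2\le\lambda^{-2}$.

\begin{lemma}\label{gauss}
(i) If the test is hidden, then for $0<\eta\le1$,
\[
\E(p^+)^2\ge\tfrac12\lambda^{-4}e^{\lambda\eta-5}\,\PP(D+P_\HH\zeta\ge\eta).
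\]
(ii) The function $F(x)=\E\big(1+\nu(\zeta-x-\lambda v)^+\big)^2$ is $3\lambda^{-2}$-Lipschitz on $[0,\infty)$.
\end{lemma}

A \emph{deviation by $j$} means that the other followers use the prescribed coefficients, while $j$ uses any strategy whose control is a.s.\ square integrable. The next lemma is the main step.

\begin{lemma}\label{tests}
Suppose rounds $1,\dots,m-1$ are constructed. Fix a rule of a round $r<m$, with inspector $i$. For every large integer $\lambda$ there is a family of at most $\lambda^4$ tests, compatible with (P2), with the following properties.

(i) For (R1), all excesses vanish when the controls are in form. Under every deviation by a follower $j\ne i$, all the tests are hidden. Moreover, the rule holds a.s.\ if, along a sequence of these families with $\lambda\to\infty$, we have $\max_{\rm tests}\PP(D>\eta)\to0$ for every $\eta>0$.

(ii) For (R2), concerning a report $l$ owned by $j$, there are two tests. When the controls are in form, their excesses are
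\[
\pm\Big[(p_l-c_l)-\sum_{k}\kappa_k(p_k-c_k)\Big].
\]
Here the $\kappa_k$ are constants, and $k$ runs over the reports of rounds $\le r$ owned by neither $i$ nor $j$. Both tests are hidden under every deviation by $j$ that leaves the controls in form.

(iii) For (R3), there is one test. Its variable $\zeta$ depends only on the Brownian increments in $(\tau_r,T_r)$. When the controls are in form, its excess is $1-a_r$ or $1+c_l-a_r$, according to the rule.
\end{lemma}

\subsection{Choice of the parameters}

The rules bound a sanction only from below. A follower might exceed \eqref{sanction} in order to make later sanctions less likely, so we need to bound the gain from doing so.

If round $m$ inspects a rule (R3) of round $r$, call $r$ the \emph{parent} of $m$. Consider a chain $r_0,r_1,\dots,r_d=m$, $d\ge1$, in which each round is the parent of the next. In this paragraph, index the data of the single test of round $r_k$ by $k$. For $x\ge0$ define
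\begin{equation}\label{chain}
X_1=x,\qquad P_k=\nu_k(\zeta_k-X_k-\lambda_kv_k),\qquad X_{k+1}=P_k^+\ \text{ or }\ P_k^- .
\end{equation}
The first alternative applies if round $r_{k+1}$ inspects $a_{r_k}\ge1$, and the second otherwise. Let $\Lambda_m$ be the product of $\max(1,\nu)$ over all tests of rounds before $m$.

\begin{lemma}\label{chainlemma}
Let $\lambda$ be the strength in round $m$. There is a constant $M_m$, depending only on the tests of rounds $\le m$, such that for every chain ending at $m$ and all $0\le x\le x'$,
\begin{align*}
\E(1+P_d(x')^+)^2-\E(1+P_d(x)^+)^2&\ge-3\lambda^{-2}\Lambda_m(x'-x),\\
\E P_d(x')^2-\E P_d(x)^2&\ge-M_m(x'-x).
\end{align*}
\end{lemma}

We also need a bound on the past. Consider any deviation by any follower $j$, on the event $\|u_j\|\le m$. By recursion in \eqref{obs}, \eqref{report} and \eqref{sanction}, the quantity
\[
1+\|\K\|\sum_n\|u_n\|_{L^2(0,T_{m-1})}+\max\{|c_l|:\ l\text{ before round }m,\ i(l)\ne j\}
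\]
is at most a deterministic multiple of $1+\sum_l|\xi^l|$, the sum being over earlier reports. Call this bound $\Theta_m$. It is a finite random variable that does not depend on the deviation.

Round $m>m_0$, with inspector $i$, is now built in three steps.

\emph{Step 1.} Choose a neutral sanction pulse $e$ in the first half of the round, with $\|e\|^2\le\varepsilon2^{-m-3}$. Put
\[
\underline q_m=\min_jq_j(e),\qquad \overline q_m=\max_jq_j(e),\qquad \mu_m=2^{-m}\min_{m_0<r\le m}\underline q_r .
\]

\emph{Step 2.} Choose the strength $\lambda\ge m$ and the tests of Lemma \ref{tests} so that
\begin{equation}\label{C1}
\underline q_m\lambda^{-4}e^{\lambda/m}\ge1,\qquad 3\overline q_m\Lambda_m\lambda^{-2}\le\mu_m,\qquad \PP(\Omega_m)\ge1-2^{-m}.
\end{equation}
Here $\Omega_m$ is the event that $\Theta_m\le\lambda/2$ and $|\xi_i(\phi)|\le\lambda\|\phi\|/2$ for every test of the round. All three conditions hold for large $\lambda$. For the third, note that there are at most $\lambda^4$ tests and that the Gaussian variables $\xi_i(\phi)/\|\phi\|$ have uniformly bounded variances.

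\emph{Step 3.} Each test gives a report $l$ through \eqref{p}. Choose neutral pulses for these reports in disjoint intervals of the second half of the round. Take them so small that
\begin{equation}\label{C2}
\sum_l\|e_l\|^2\big(\E p_l^2+(2\nu_l\lambda v_l)^2\big)\le\varepsilon2^{-m-1},\qquad M_m\max_jq_j(e_l)\le\mu_m .
\end{equation}
The expectation is taken under prescribed play in the earlier rounds. It is finite because $p_l$ is then a Lipschitz function of finitely many Gaussian variables. The second condition is imposed only when the rule inspected is (R3).

This defines pure strategies on $[0,T)$.

\section{Nash equilibria analysis}

\begin{theorem}\label{main}
Let Assumption \ref{A} hold, and fix $N\ge2$, $T>0$ and the leader's control $u_0$. For every affine profile $u^\circ$ and every $\delta>0$, the followers have a strict Nash equilibrium in pure strategies whose controls satisfy
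\[
\sum_{i=1}^N\E\|u_i-u_i^\circ\|^2\le\delta .
\]
On each $[0,t]$ with $t<T$, the control $u_i$ is a nonanticipative Lipschitz functional of the path of $Y_i$. Every unilateral deviation whose own control is a.s.\ square integrable gives a well-posed profile.
\end{theorem}

\begin{proof}
By Lemma \ref{target}, it suffices to show that the strategies of Section 3 have these properties, with the target in place of $u^\circ$ and $\varepsilon$ in place of $\delta$. The Lipschitz property follows by recursion over the rounds.

\emph{Step 1: well-posedness.} Consider a deviation by $j$, possibly the trivial one. The controls of the others in a round are determined before the round begins. So the closed loop is solved uniquely, round by round, on $[0,T)$.

Let round $m$ have inspector $i\ne j$. On $\Omega_m\cap\{\|u_j\|\le m\}$, \eqref{obs} and \eqref{size} give
\[
|y_i(\phi)+L|\le|\xi_i(\phi)|+\Theta_m\|\phi\|\le\lambda\|\phi\|\le\lambda v
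\]
for each test. On this event, therefore, $-2\nu\lambda v\le p\le0$ and $a_m=1$. By the Borel--Cantelli lemma, a.s.\ the event occurs for all large $m$. Then \eqref{C2} shows that all controls are a.s.\ square integrable on $[0,T]$.

\emph{Step 2: prescribed play.} If nobody deviates, all rules hold, so $D\le0$ for every test by Lemma \ref{tests}. Hence $\E(p^+)^2\le\lambda^{-4}$, and $\E a_m^2\le2+2\lambda^4\lambda^{-4}=4$. With \eqref{C2}, the expected squared norm of the control in round $m$ is at most $\varepsilon2^{-m}$. This proves the approximation and the finiteness of the costs.

\emph{Step 3: a deviation with finite cost obeys every rule.} Let $j$ deviate with $\J_j<\infty$. Then $u_j$ and $\rho_j$ belong to $L^2(\Omega\times[0,T])$. By recursion, the other followers' controls are square integrable in expectation on each round. Subtract from $\rho_j$ its uncontrolled part, the response to $u_j$, and the response to the others' controls before $T_{m_0}$. All three lie in $L^2(\Omega\times[0,T])$. The remainder is $\sum c_l\rho_j^{e_l}$, summed over the others' moves after $T_{m_0}$, and its terms have disjoint supports. Therefore
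\[
\sum_m\underline q_m\,\E a_m^2<\infty,
\]
where $m>m_0$ runs over the rounds whose inspector is not $j$.

For a hidden test in such a round, $a_m\ge p^+$. Lemma \ref{gauss}(i) and \eqref{C1} then give
\[
\PP(D+P_\HH\zeta\ge1/m)\le2e^5\,\underline q_m\E a_m^2 .
\]
Since $\E(P_\HH\zeta)^2\le m^{-2}$, it follows that along these rounds
\begin{equation}\label{small}
\max_{\text{hidden tests of round }m}\PP(D>\eta)\longrightarrow0\qquad\text{for every }\eta>0 .
\end{equation}
Each rule is inspected infinitely often, so we can apply \eqref{small} to the three kinds of rules in turn.

By Lemma \ref{tests}(i), rule (R1) holds for every round and every $i\ne j$. Thus, on each round and for each $i\neq j$, the control $u_j$ is a combination of pulses not owned by $i$. The pulses are linearly independent, so $u_j$ is a combination of $j$'s own pulses. The controls are in form.

Let $l$ be a report of $j$. The others report as prescribed, so the two excesses in Lemma \ref{tests}(ii) are $\pm(p_l-c_l)$ at every inspection. By \eqref{small}, $c_l=p_l$ a.s.

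Let $r>m_0$ be a round of $j$. Its reports are now known to be $\F_{T_{r-1}}$-measurable. The coefficient $a_r$ is determined by $u_j$ on any right neighborhood of $\tau_r$, so it is $\F_{\tau_r}$-measurable. The tests of Lemma \ref{tests}(iii) are therefore hidden, with $\HH$ spanned by the increments before $\tau_r$. By \eqref{small}, the rules (R3) hold.

\emph{Step 4: larger sanctions do not pay.} By Step 3, play agrees with the target up to $T_{m_0}$. The only remaining freedom is in
\[
o_r=a_r-1-\max_lp_l^+\ge0,\qquad r>m_0 .
\]
These variables belong to $L^2(\F_{\tau_r})$ and vanish in the rounds of the other followers.

By Lemma \ref{tests}, all tests of (R1) and (R2) have zero excess, including those run by $j$. A test of (R3) with parent $r$ has
\begin{equation}\label{slack}
-D=o_r+\max_kp_k^+\qquad\text{or}\qquad -D=o_r+\max_kp_k^+-p_l,
\end{equation}
where $k$ and $l$ are reports of round $r$. Together with \eqref{p}, these formulas express every coefficient through the variables $\zeta$ and the sequence $o=(o_r)$. Write $S_m(o)=\sum_{l\in\mathcal L_m}q_j(e_l)c_l^2$ for the resulting function. Prescribed play corresponds to $o=0$.

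Let $o^{[r]}$ be $o$ with the entries after $r$ replaced by zero. Then $S_m(o)=S_m(o^{[m]})$. Since prescribed sanctions are at least $1$,
\[
S_m(o^{[m]})-S_m(o^{[m-1]})\ge2\underline q_mo_m .
\]
For $m_0<r<m$, we have $S_m(o^{[r]})=S_m(o^{[r-1]})$ unless there is a chain $r=r_0,\dots,r_d=m$. If there is one, \eqref{slack} shows that the reports along it follow \eqref{chain}. The starting value is an $\F_{\tau_r}$-measurable $x\ge0$ under $o^{[r-1]}$, and $x+o_r$ under $o^{[r]}$. By Lemma \ref{tests}(iii), the variables $\zeta_1,\dots,\zeta_d$ are jointly independent of $\F_{\tau_r}$. Conditioning on $\F_{\tau_r}$ and using Lemma \ref{chainlemma}, \eqref{C1} and \eqref{C2}, we get
\[
\E S_m(o^{[r]})-\E S_m(o^{[r-1]})\ge-2\mu_m\E o_r\ge-2^{1-m}\underline q_r\E o_r .
\]
Sum over $r\le m\le n$, use $\sum_{m>r}2^{1-m}\le1$, and let $n\to\infty$. By \eqref{cost},
\[
\J_j(\text{deviation})\ \ge\ \J_j(\text{prescribed play})+\sum_{r>m_0}\underline q_r\,\E o_r .
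\]
So the deviation is strictly worse unless $o=0$ a.s. In that case it produces the prescribed control process.
\end{proof}

\begin{remark}
A deviation that breaks a rule has an a.s.\ finite realized cost with infinite expectation. If one prefers to exclude deviations under which some control leaves $L^2(\Omega\times[0,T])$, the same profiles remain strict equilibria.
\end{remark}

We next show that heavy tails are necessary. By linearity,
\[
\J_i=\tfrac12\E\big[R\|u_i\|^2+|\mathsf Pu_i+\mathsf Su^{(N)}+\mathsf r_i|^2\big].
\]
Here $\mathsf P,\mathsf S:L^2(0,T)\to L^2(0,T)\times\mathbb R$ are compact and independent of $N$. The Gaussian term $\mathsf r_i$ depends only on $W_1,\dots,W_N$. Its mean $\mathsf r$ does not depend on $i$ or $N$, and its moments are bounded in $N$. Freezing the average at a deterministic control $u^*$ and taking expectations in the first-order condition gives the mean field consistency equation
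\begin{equation}\label{MF}
\mathsf Mu^*=-\mathsf P^*\mathsf r,\qquad \mathsf M=R\,\mathrm{Id}+\mathsf P^*(\mathsf P+\mathsf S).
\end{equation}
The corresponding limiting state average solves $\dot z^*=\alpha z^*+Bu^*+b$, $z^*(0)=x_1(0)$. The following change of measure is in the spirit of \cite{FLP,Lacker}.

\begin{theorem}\label{moment}
Let Assumption \ref{A} hold, fix $u_0$, and suppose that \eqref{MF} has a unique solution. If a sequence of Nash equilibria satisfies $\sup_N\max_i\E\|u_i\|^p<\infty$ for some $p>2$, then
\[
\sup_{t\le T}|\E x^{(N)}(t)-z^*(t)|=O(N^{-1/2}).
\]
\end{theorem}

\begin{proof}
Let follower $j$ add $\epsilon\varphi$ to his strategy, where $\varphi\in L^2(0,T)$ is deterministic. By \eqref{obs}, the signals solve the original closed-loop system with $\overline W_i$ replaced by $\overline W_i+\epsilon\int_0^\cdot\K\varphi$ for $i\ne j$. Put $X=\sum_{i\ne j}\int\K\varphi\,d\overline W_i$. By the Cameron--Martin theorem, the new profile is well posed, and the cost of $j$ is
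\[
\E\big[\exp(\epsilon X-\tfrac12\epsilon^2\E X^2)\,Z(\epsilon)\big].
\]
Here $Z(\epsilon)$ is his realized cost at the equilibrium control processes, with $u_j$ replaced by $u_j+\epsilon\varphi$. It is a quadratic polynomial in $\epsilon$ with coefficients in $L^{p/2}$, and $Z(0)$ is bounded in $L^{p/2}$ uniformly in $N$. The derivative of the cost at $\epsilon=0$ must vanish, so
\[
\big\langle R\,\E u_j+(\mathsf P+\mathsf S/N)^*(\mathsf P\E u_j+\mathsf S\E u^{(N)}+\mathsf r),\varphi\big\rangle=-\E[XZ(0)].
\]
Since $\E X^2=(N-1)\|\K\varphi\|^2=O(N^{-1})\|\varphi\|^2$, H\"older's inequality bounds the right side by $O(N^{-1/2})\|\varphi\|$. Averaging over $j$ gives $\|\mathsf M\E u^{(N)}+\mathsf P^*\mathsf r\|=O(N^{-1/2})$. By the Fredholm alternative, $\mathsf M$ has a bounded inverse, and the claim follows.
\end{proof}

\section{Applications to the leader's problem and to a production race}

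Let $\mathcal Z$ be the set of $z\in H^1(0,T)$ with $z(0)=x_1(0)$. Let $J_0(u_0,z)$ be the leader's cost when $x^{(N)}$ is replaced by $z$ in her state equation and cost. Let $\mathcal E_N(u_0)$ be the set of Nash equilibria of the followers.

\begin{corollary}\label{cor}
Let Assumption \ref{A} hold and fix $u_0$.

(i) For every $z\in\mathcal Z$ there are strict equilibria, with costs bounded in $N$, such that
\[
\sup_{t\le T}\E|x^{(N)}(t)-z(t)|^2=O(1/N).
\]

(ii) $\displaystyle\lim_{N\to\infty}\ \inf_{\mathcal E_N(u_0)}\J_0=\inf_{z\in\mathcal Z}J_0(u_0,z)$.

(iii) If $Q_0\Gamma_0\ne0$, then $\sup_{\mathcal E_N(u_0)}\J_0=+\infty$ for every $N\ge2$.
\end{corollary}

\begin{proof}
Under the deterministic controls $u_i^\circ=(\dot z-\alpha z-b)/B$, we have $x^{(N)}(t)-z(t)=\sigma\int_0^te^{\alpha(t-s)}dW^{(N)}$. Theorem \ref{main} with $\delta=1/N$ gives (i), and hence the upper bound in (ii).

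In any equilibrium, $x^{(N)}$ is independent of the leader's noise and $\E x^{(N)}\in\mathcal Z$. Jensen's inequality, conditional on her noise, gives $\J_0\ge J_0(u_0,\E x^{(N)})$. This is the lower bound.

For (iii), apply Theorem \ref{main} to $u^\circ_i\equiv n$ with $\delta=1$, and let $n\to\infty$. The cost diverges because the response of $x_0-\Gamma_0x^{(N)}$ to $u_i\equiv1$ has initial slope $-\Gamma_0B\ne0$.
\end{proof}

By (i), Theorem \ref{moment} fails at $p=2$. By (ii) and (iii), the leader's problem under the actual observations is not determined until one selects among the followers' equilibria or restricts their controls further.

As an example, let $x_i$ be the output of a firm that wants to exceed the market average by $\eta_2$, and let each firm see only a noisy private signal of that average. Take
\[
A=C=H=b=G=\Gamma_3=0,\qquad B=I=Q=R=\Gamma_2=1 .
\]
Then $\mathsf P+\mathsf S=0$, so the unique mean field control is $u^*(t)=\eta_2(T-t)$. If all firms use the same deterministic control $u$, each pays
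\[
\tfrac12\eta_2^2T+\tfrac14\sigma^2T^2(1-1/N)+\tfrac12\|u\|^2 .
\]
In the mean field solution, every firm thus spends $\eta_2^2T^3/6$ without changing its relative position. Theorem \ref{main} with $u^\circ=0$ gives strict Nash equilibria that save all but an arbitrarily small part of this amount, for any number of firms.

\section{Conclusion}

In the scalar model of Section 2 under Assumption \ref{A}, exact Nash equilibria with finite costs approximate every affine feedback profile. Noise, private monitoring, a finite horizon and a large population do not single out the mean field solution. When that solution is unique, a uniform moment bound above order two does single out its mean path.

The equilibria constructed here are asymmetric and path dependent, and their gains are very large. The tests of (R1) use $\bar\sigma=0$ and $CH=0$. We do not know whether the theorem holds without these two conditions, or in the presence of the expectation terms of \cite{SZS}.

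\appendix
\section*{Appendix}
\setcounter{section}{1}

\subsection{Proof of Lemma \ref{target}}

By \eqref{obs}, an affine profile solves
\[
u_i(t)=g_i(t)+\xi_i(k_i(t,\cdot))+\sum_{j\ne i}\int_0^tk_i(t,s)(\K u_j)(s)\,ds .
\]
The last term is a Volterra operator with a square-integrable kernel, so the identity minus this operator is invertible. Inversion is continuous in operator norm. Hence the solution in $L^2(\Omega\times[0,T])$ depends continuously on $(g_i,k_i)$ in $L^2$.

Take a fine rational partition with $T_{m_0}$ close to $T$, and leave round $1$ empty. In every other round, give each follower $i$ one pulse $e_{m,i}$, the indicator of an interval that fills most of the round. Use distinct left endpoints and a common right endpoint, so that (P1) holds.

As the partition and intervals vary, the functions $\sum_mL_{m,i}e_{m,i}$ with constants $L_{m,i}$ approximate $g_i$. Likewise, the kernels $\sum_me_{m,i}(t)\theta_{m,i}(s)$, with step functions $\theta_{m,i}$ vanishing after $T_{m-1}$, approximate $k_i$. Adding a small new jump to each weight gives (P2). \qed

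\subsection{Proof of Lemma \ref{neutral}}

Choose a rational interval $[t',t'']$ inside the given one. Let $\mathbb A$ be the drift matrix of $x=(x_0,\dots,x_N)$, and let $x^e$ be the response of $x$ to a step function $e$ supported in $[t',t'']$. Impose
\[
x^e(t'')=0,\qquad \int_{t'}^{t''}\rho_j^e\,\E\bar\rho_j\,dt=0,\qquad \int_{t'}^{t''}\rho_j^e(t)\exp(t\mathbb A)\,dt=0,\qquad 1\le j\le N .
\]
These are finitely many homogeneous linear conditions, so a nonzero step function with rational jumps satisfies them.

Let $[s,s']$ be the convex hull of its support. After $s'$, the response $x^e$ solves a homogeneous equation and vanishes at $t''$. So it vanishes outside $[s,s']$. The target controls are zero after $T_{m_0}$, and therefore, for $t\ge s$,
\[
\E[\bar x(t)\,|\,\F_s]=\E\bar x(t)+\exp((t-s)\mathbb A)\big(\bar x(s)-\E\bar x(s)\big).
\]
This proves neutrality. Finally, $q_i(e)>0$ because $R>0$. For $j\ne i$, the right derivative of $\rho_j^e$ at $s$ is $-\Gamma_2Be(s+)/N\ne0$, so $q_j(e)>0$. \qed

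\subsection{Proof of Lemma \ref{gauss}}

Let $\mathbb Q$ be the probability with density $\lambda^4\nu^2((\zeta-\lambda v)^+)^2$. Under $\mathbb Q$, the variable $U=(\zeta-\lambda v)/\sqrt v$ has density proportional to $u^2e^{-u^2/2}e^{-\lambda\sqrt v\,u}$ on $(0,\infty)$. The last factor is decreasing, so $\E^{\mathbb Q}U^2\le3$. Since $v\ge1$ and $\lambda\ge3$, it follows that $\mathbb Q(\zeta\le2\lambda v)\ge1/2$.

(i) The variable $\zeta'=\zeta-P_\HH\zeta$ is independent of $(D,P_\HH\zeta)$. Its variance $v'$ satisfies $v/2\le v'\le v$ and $v-v'\le\lambda^{-2}$. Let $n_v$ be the centered normal density with variance $v$. For $g\in[\lambda v,2\lambda v]$,
\[
\frac{n_{v'}(g-\eta)}{n_v(g)}\ge\exp\Big(\frac{g\eta}{v'}-\frac{\eta^2}{2v'}-\frac{g^2(v-v')}{2vv'}\Big)\ge e^{\lambda\eta-1-4}.
\]
Multiply by $\nu^2(g-\lambda v)^2n_v(g)$ and integrate over this interval. This gives
\[
\nu^2\,\E\big((\zeta'+\eta-\lambda v)^+\big)^2\ge\tfrac12\lambda^{-4}e^{\lambda\eta-5}.
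\]
On the event $\{D+P_\HH\zeta\ge\eta\}$, which is independent of $\zeta'$, we have $p\ge\nu(\zeta'+\eta-\lambda v)$. The claim follows.

(ii) The function $F$ is convex and nonincreasing, so it suffices to bound $-F'(0)$. Put $P=\nu(\zeta-\lambda v)^+$. Differentiating the Gaussian density gives
\[
-F'(0)=\frac{\E[(2P+P^2)\zeta]}{v}\le\frac{2\lambda^{-2}\sqrt v+\lambda^{-4}(\lambda v+\sqrt{3v})}{v}\le3\lambda^{-2}.
\]
This completes the proof. \qed

\subsection{Proof of Lemma \ref{tests}}

For $\Psi\in C_c^\infty(0,T)$, put $\Psi^\sharp=-(\Psi'+\alpha\Psi)/\gamma$. Then $\K^*\Psi^\sharp=\Psi$.

To obtain (P2) and the second inequality in \eqref{size}, we add to each test function, one after another, a \emph{mark}
\[
\chi(t)=M\epsilon^{-1/2}e^{-\alpha t}\big(\mathbf 1_{(t_*,t_*+\epsilon)}-\mathbf 1_{(t_*+\epsilon,t_*+2\epsilon)}\big)(t),
\]
and we add $\xi_i(\chi)$ to $\zeta$. The mark lies in an interval of round $r$ that meets no pulse. The point $t_*$ is a continuity point of the unmarked function and of all earlier weights.

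For fixed $M$ and $\epsilon\to0$, the function $\K^*\chi$ is supported in $[t_*,t_*+2\epsilon]$ and tends to zero, while $\|\chi\|\to\sqrt2Me^{-\alpha t_*}$. A mark therefore creates a new jump and makes $\|\phi\|$ as large as required. It leaves the excess of controls in form unchanged.

The spaces $\HH$ used in (i) and (ii) involve $\overline W_i$ only up to time $T_{r-1}$. Hence $\int\chi\,d\overline W_i$ is orthogonal to them, and $P_\HH\xi_i(\chi)\to0$ by \eqref{obs}. It suffices to prove $\E(P_\HH\zeta)^2<\lambda^{-2}$ before marking.

\medskip
(i) Choose $\Delta_0>0$ such that $T_{r-1}$, $T_r$ and all jump points of the pulses of round $r$ are multiples of $\Delta_0$. Put $\Delta=\Delta_0\lambda^{-3}$. Fix $\psi\in C_c^\infty(0,1)$ with $\psi\ge0$ and integral $1$, and let $\psi_t=\Delta^{-1}\psi((\cdot-t)/\Delta)$. For each multiple $t$ of $\Delta$ in $[T_{r-1},T_r)$, define
\[
\Psi_t=\psi_t-\sum_{l\in\mathcal L_r,\ i(l)\ne i}\frac{e_l(t+)}{e_l(t_l+)}\,(\psi_{t_l}-\psi_{t_l-\Delta}).
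\]
Only moves with $t_l\le t$ contribute, so $\Psi_t$ is supported in $(T_{r-1},t+\Delta)$. Use the two tests
\[
\phi=\pm\Psi_t^\sharp+\chi,\qquad L=0,\qquad \zeta=\xi_i(\phi),
\]
with marks in $(T_{r-1},T_{r-1}+\Delta)$ satisfying $\|\K^*\chi\|\le\Delta$. There are $O(\lambda^3)$ tests. With $w=\sum_{n\ne i}u_n$, their excesses are
\[
D=\pm\langle\Psi_t,w\rangle+\langle\K^*\chi,w\rangle .
\]
Pairing a pulse with $\psi_{t_l}-\psi_{t_l-\Delta}$ gives its jump at $t_l$. By (P1), $\Psi_t$ is therefore orthogonal to the span $V$ of the pulses of round $r$ not owned by $i$. So $D=0$ for controls in form.

Now let $j\ne i$ deviate. Let $\HH$ be the closed span of all increments before $T_{r-1}$ and of the variables $\xi_j(\theta)$, $\theta\in L^2(T_{r-1},t+\Delta)$. The others' controls in round $r$ are $\F_{T_{r-1}}$-measurable. Hence $y_j$ and $u_j$ up to time $t+\Delta$ are $\sigma(\HH,\varsigma)$-measurable, and so is $D$.

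The variable $\xi_i(\Psi_t^\sharp)$ is orthogonal to the increments before $T_{r-1}$. By \eqref{cov}, its covariance with $\xi_j(\theta)$ is $\varrho\langle\K\Psi_t,\theta\rangle$. The sum of $\xi_j(\theta)$ and any combination of those increments has variance at least $\|\theta\|^2$. Therefore
\[
\E\big(P_\HH\xi_i(\Psi_t^\sharp)\big)^2\le\varrho^2\|\K\Psi_t\|^2_{L^2(0,t+\Delta)} .
\]
The function $\K\psi_t$ is bounded uniformly in $\Delta$ and vanishes before $t$. The function $\K(\psi_{t_l}-\psi_{t_l-\Delta})$ is also uniformly bounded, vanishes before $t_l-\Delta$, and is $O(\Delta)$ after $t_l+\Delta$. So the right side is $O(\Delta)=O(\lambda^{-3})$, uniformly in $t$. The tests are hidden for large $\lambda$.

For the last assertion, let $w^\Delta$ equal $\langle\psi_t,w\rangle$ on each cell $(t,t+\Delta)$. The maps $w\mapsto w^\Delta$ are uniformly bounded on $L^2$ of the round and converge to the identity on continuous functions. Thus $w^\Delta\to w$ in $L^2$, a.s. The number $\langle\Psi_t,w\rangle$ is the value on $(t,t+\Delta)$ of $w^\Delta-\tilde w^\Delta$, where $\tilde w^\Delta$ is a random element of $V$.

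The hypothesis now gives $\tilde w^\Delta\to w$ in $\PP\otimes dt$-measure. Along a subsequence, a.s., the convergence holds almost everywhere on the round. A finite-dimensional space of step functions is closed under such limits, so $w\in V$ a.s.

\medskip
(ii) Let $\mathcal R$ be the set of reports of rounds $\le r$ not owned by $j$, and let $\mathcal R'\subset\mathcal R$ consist of those not owned by $i$. The space
\[
\HH=\{\xi_j(\theta):\theta\in L^2(0,T_r)\}+\operatorname{span}\{\xi^k:k\in\mathcal R\}
\]
is closed, because $\E\xi_j(\theta)^2\ge\|\theta\|^2$ and the second summand has finite dimension. Under a deviation by $j$, induction over the rounds shows that $y_j$ and all controls on $[0,T_r]$ are $\sigma(\HH,\varsigma)$-measurable.

For controls in form, each report $k$ of rounds $\le r$ satisfies $p_k-c_k=\xi^k+\ell_k(c)$, where $\ell_k$ is a deterministic affine function of the coefficients of these rounds. Let $\mathcal M$ be the set of moves of rounds $\le r$ not owned by $i$. We seek a piecewise $C^1$ function $\phi$ on $[0,T_r]$ and $\kappa\in\mathbb R^{\mathcal R'}$ such that
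\begin{gather}
\zeta:=\xi_i(\phi)-\xi^l+\sum_{k\in\mathcal R'}\kappa_k\xi^k\quad\text{satisfies}\quad\E(P_\HH\zeta)^2<\lambda^{-2},\tag{A.1}\\
\langle\phi,\K e_n\rangle=\frac{\partial}{\partial c_n}\Big(\ell_l-\sum_{k\in\mathcal R'}\kappa_k\ell_k\Big)\qquad\text{for all }n\in\mathcal M .\tag{A.2}
\end{gather}
Given these, let $L$ consist of the constant term of $\ell_l-\sum_k\kappa_k\ell_k$ and its terms in the coefficients of $i$. By \eqref{obs} and (A.2),
\[
D=(\xi^l+\ell_l)-\sum_k\kappa_k(\xi^k+\ell_k),
\]
which is the required excess. Under a deviation by $j$ in form, it equals $p_l-c_l$, so the test is hidden. Also $\E\zeta^2\ge\|\phi\|^2$, since $\overline W_i$ enters $\zeta$ only through $\int\phi\,d\overline W_i$. We take this test and its negative, and mark both.

To solve (A.1) and (A.2), we claim that the linear map
\[
(\phi,\kappa)\longmapsto\Big(P_\HH\xi_i(\phi)+\sum_k\kappa_k\xi^k,\ \Big(\langle\phi,\K e_n\rangle+\sum_k\kappa_k\frac{\partial\ell_k}{\partial c_n}\Big)_{n\in\mathcal M}\Big)
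\]
has dense range in $\HH\times\mathbb R^{\mathcal M}$. This suffices. Indeed, the second component is then onto, so a linear right inverse lets us match it exactly while approximating the first.

Let $(g,\beta)$ be orthogonal to the range. Write $g=\sum_{a=1}^N\xi_a(\vartheta_a)$, where $\vartheta_j\in L^2(0,T_r)$ and every other $\vartheta_a$ is a combination of weights of reports in $\mathcal R$ owned by $a$. Varying $\phi$ and using \eqref{cov}, we obtain
\[
\vartheta_i+\K\K^*\Big(\varrho'\vartheta_i+\varrho\sum_a\vartheta_a\Big)+\K\sum_{n\in\mathcal M}\beta_ne_n=0\qquad\text{on }(0,T_r).
\]
All terms except the first are continuous, so $\vartheta_i=0$ by (P2). Since $\K$ is injective on $L^2(0,T_r)$,
\[
\varrho\,\K^*\sum_a\vartheta_a+\sum_n\beta_ne_n=0 .
\]
The first term is continuous, so $\beta=0$ by (P1). As $\varrho\ne0$ and $\K^*$ is injective, $\sum_a\vartheta_a=0$.

Varying $\kappa$ now shows that $g$ is orthogonal to $\xi_a(\vartheta_a)$ for each $a\ne i,j$. By \eqref{cov}, this reads
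\[
\|\vartheta_a\|^2+\varrho'\|\K^*\vartheta_a\|^2=0 .
\]
So these $\vartheta_a$ vanish, and then $\vartheta_j=0$ as well. Hence $g=0$, which proves the claim.

\medskip
(iii) The pulses of round $r$ have disjoint supports and are not owned by $i$. Choose $\Psi\in C_c^\infty(\tau_r,T_r)$ whose inner product is $-1$ with the sanction pulse, $1$ with $e_l$ if the rule involves $c_l$, and $0$ with every other pulse. Take
\[
\phi=\Psi^\sharp+\chi,\qquad L=1,\qquad \zeta=\xi_i(\phi),
\]
with a mark just before $T_r$. Both $\phi$ and $\K^*\phi$ are supported in $(\tau_r,T_r)$, so the claims follow from \eqref{obs}. \qed

\subsection{Proof of Lemma \ref{chainlemma}}

By Lemma \ref{tests}(iii), the variables $\zeta_1,\dots,\zeta_d$ depend on increments in disjoint intervals. Hence $\zeta_d$ is independent of $X_d(x)$. The map $x\mapsto X_d(x)$ is nonnegative and pathwise $\Lambda_m$-Lipschitz. The first inequality therefore follows from Lemma \ref{gauss}(ii).

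For the second, independence gives
\[
\E P_d(x)^2=\nu_d^2\big[v_d+\E(X_d(x)+\lambda v_d)^2\big].
\]
If every link in \eqref{chain} is of the form $X_{k+1}=P_k^-$, then $X_d$ is nondecreasing in $x$, and so is this expression. This includes the case $d=1$.

Otherwise, $X_{k+1}=P_k^+\le\nu_k|\zeta_k|$ for some $k<d$. Then $X_d(x)$ is at most a constant times $1+\sum_{n<d}|\zeta_n|$, uniformly in $x\ge0$. Together with the Lipschitz bound on $X_d$, this shows that $x\mapsto\E P_d(x)^2$ is Lipschitz on $[0,\infty)$. Only finitely many chains end at $m$, so one constant $M_m$ serves for all of them. \qed

\end{document}
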